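# A SHARP SAMPLE SIZE THRESHOLD FOR MODEL-BASED ANNEALING RANDOM SEARCH ON SMOOTH OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theory of Model-based Annealing Random Search (MARS) uses a polynomially growing sample size, a cost attributed to ratio bias. We ask how many samples are really needed. For independent normal sampling with $N_k$ samples at temperature $T_k$, we identify an explicit constant $\kappa^*$, the largest weighted squared distance from a nonglobal local maximum to higher ground. Global convergence is almost sure if $\liminf T_k\ln N_k>\kappa^*$. It fails with positive probability if $N_k\to\infty$ and $\limsup T_k\ln N_k<\kappa^*$. This holds for Morse objectives on a box with local maxima of distinct heights and inward gradient on the boundary. The gains are standard and nonincreasing, cooling is slow relative to the gains, and exploratory sampling is absent or sparse. If instead the expected number of exploratory samples per iteration diverges, however slowly, then any cooling to zero works and smoothness is unnecessary.

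## 1 INTRODUCTION

Let $H$ be a deterministic function on a box $\mathbb X=\prod_{i=1}^d[a_i,b_i]$, accessible only through its values. The task is to find

$$x^*\in\arg\max_{x\in\mathbb X}H(x),\tag{1}$$

which we take to be unique.

Model-based methods approach (1) by repeatedly fitting a sampling distribution to weighted candidate solutions. Examples are the cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu, Fu, and Marcus 2007). In the MARS algorithm of Hu and Hu (2011), the fit is to an importance sampling estimate of a Boltzmann distribution whose temperature $T_k$ tends to zero. Their convergence theorem draws some exploratory samples from the initial distribution and lets the number of these grow exponentially in $1/T_k$. Under logarithmic cooling, this is polynomial growth in $k$.

Zhang and Hu (2017) trace the requirement to the bias of a ratio of sample averages and design a two-time-scale algorithm to avoid it. Other modifications with a similar purpose appear in Hu, Zhou, and Fan (2014), Joseph and Bhatnagar (2018), and Zhang and Hu (2019). Whether MARS itself needs the growth does not seem to have been examined. Zhang and Hu (2017) report stagnation with one sample per iteration, but in that case the weight cancels and the update ignores $H$.

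Recent analyses of related methods do not decide the matter. Andrieu et al. (2024) prove convergence results for exact integrals and a prescribed variance. Yi et al. (2026) obtain sufficient sample sizes when the sampling variance follows an annealing schedule. Kimura and Akimoto (2026) adapt the covariance, with an infinite population and a convex quadratic objective. We know of no matching necessary and sufficient growth rates for an algorithm of this kind that learns its own variance on a multimodal objective.

We obtain such rates under the smoothness and schedule assumptions A1–A3 below. To each local maximizer $y$ we attach a number $I(y)$, its *isolation*. Theorem 1 shows that if $T_k\ln N_k\to\kappa\in(0,\infty)$, then MARS converges almost surely to a local maximizer. Those with $I(y)>\kappa$ occur with positive probability, and those with $I(y)<\kappa$ never occur. Thus, for MARS as stated by Zhang and Hu (2017), a diverging sample size must indeed grow polynomially under logarithmic cooling on every multimodal objective in our class, and we determine the exponent. Theorem 2 shows that the requirement disappears when the expected number of exploratory samples diverges at any rate.

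The closest result in form is Hajek's (1988) criterion for simulated annealing. His constant measures how far one must descend to leave a local maximum. Ours measures how far away higher ground is, and it does not depend on the depth of the intervening valley. Cerf (1998) found a critical population size for genetic algorithms on finite spaces. Chatterjee and Diaconis (2018) showed that importance sampling from a fixed proposal has a cutoff on the scale of $\ln N$. That principle guides our proof, although here the proposal is produced by the earlier estimates. We also borrow the log-determinant potential of Lai and Wei (1982), the defensive mixture bound of Hesterberg (1995), and the usual trapping argument of stochastic approximation (Benaïm 1999).

Section 2 describes the algorithm and the threshold constant. Section 3 contains the convergence analysis, Section 4 works out examples, and Section 5 concludes.

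## 2 MARS AND THE ISOLATION OF A PEAK

Put $\Gamma(x)=(x_1,\dots,x_d,x_1^2,\dots,x_d^2)^T$. An independent normal density is determined by $\eta=E[\Gamma(X)]$. At iteration $k$ we denote this density by $f_k$, its parameter by $\eta_k$, and its means and variances by $\mu_{k,i}$ and $\sigma_{k,i}^2$. For a probability measure $\nu$, we write $\nu(\phi)=\int\phi\,d\nu$.

### 2.1 Algorithm Description

**Model-based Annealing Random Search (MARS)**

**Step 0:** Choose $\mu_0\in\mathbb X$ and positive initial variances. Fix deterministic gains $\alpha_k\in(0,1)$, temperatures $T_k>0$, sample sizes $N_k$, and exploration rates $\rho_k\in[0,1]$. Set $k=0$.

**Step 1:** Draw $X_1,\dots,X_{N_k}$ independently from $\hat f_k=(1-\rho_k)f_k+\rho_kf_0$.

**Step 2:** Form

$$W_j=\frac{\mathbf 1_{\mathbb X}(X_j)\,e^{H(X_j)/T_k}}{\hat f_k(X_j)},\qquad \nu_k=\frac{\sum_jW_j\delta_{X_j}}{\sum_jW_j}.$$

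If no sample is feasible, let $\nu_k$ be the law with density $f_k$.

**Step 3:** Set $\eta_{k+1}=(1-\alpha_k)\eta_k+\alpha_k\nu_k(\Gamma)$, increase $k$ by one, and return to Step 1.

With $\rho_k=0$, these are equations (5) and (7) of Zhang and Hu (2017). Infeasible samples receive no weight because the Boltzmann distribution lives on $\mathbb X$. The last rule in Step 2 is our convention and leaves $\eta_k$ unchanged.

### 2.2 The Threshold Constant

Call a local maximizer $y$ of $H$ on $\mathbb X$ a *peak*, and let $\Sigma(y)=(-\nabla^2H(y))^{-1}$. Suppose that $N_k\rho_k/T_k\to\gamma$, so that $\gamma=0$ when there is no exploration. Define

$$v_i(y)=\Sigma_{ii}(y)+\gamma\int_{\{x\in\mathbb X:\,H(x)>H(y)\}}(x_i-y_i)^2f_0(x)\,dx,\tag{2}$$

$$I(y)=\inf_{x\in\mathbb X:\,H(x)>H(y)}\ \sum_{i=1}^d\frac{(x_i-y_i)^2}{2v_i(y)},\qquad \kappa^*=\max_{\text{peaks }y\ne x^*}I(y).\tag{3}$$

Here $I(x^*)=\infty$, and $\kappa^*=0$ if $x^*$ is the only peak.

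The intuition is as follows. A sampler resting at $y$ learns variances close to $T_kv_i(y)$. One of its ordinary samples then reaches higher ground with probability about $e^{-I(y)/T_k}$, which must be compared with $1/N_k$. The main work is to show that the sampler has no other way to stall, for instance by collapsing in some coordinates on a slope or at a saddle.

## 3 GLOBAL CONVERGENCE OF MARS

Let $P_k$ and $E_k$ be conditional on the samples drawn before iteration $k$, and put

$$Q_k(x)=\sum_{i=1}^d\frac{(x_i-\mu_{k,i})^2}{\sigma_{k,i}^2},\qquad \underline\kappa=\liminf_kT_k\ln N_k,\qquad\overline\kappa=\limsup_kT_k\ln N_k.$$

Constants $c,C>0$ may change from line to line. Neither they nor the $o(1)$ terms in one-step estimates depend on the current value of $\eta_k$. We often drop the index $k$, and we write $|\cdot|$ for the volume of a set.

**Assumptions:**

**A1.** $H$ is $C^2$ near $\mathbb X$, its critical points in $\mathbb X$ are nondegenerate, and its peaks have distinct heights. Moreover, $\partial_iH>0$ on the face $x_i=a_i$ and $\partial_iH<0$ on the face $x_i=b_i$.

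**A2.** (a) $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. (b) $\alpha_k$ is nonincreasing, $T_k\to0$, and $T_{k+1}/T_k=1+o(\alpha_k)$.

**A3.** $N_k\rho_k/T_k\to\gamma\in[0,\infty)$ and $\sum\alpha_k^2N_k\rho_k/T_k^2<\infty$.

By A1, the peaks are interior and finite in number. A3 is automatic when $\rho_k\equiv0$, and it always gives $\hat f_k\ge f_k/2$ for large $k$.

Cut the iterations into consecutive *windows*, closing each one as soon as its gains sum to at least 1. The *mass* of a set of iterations is the sum of their gains. Call $\{\xi_k\}$ *negligible* if the partial sums of $\alpha_k\xi_k$ within a window tend uniformly to zero as the window moves to infinity. Null sequences are negligible. So, w.p.1, are martingale differences with $\sum\alpha_k^2E\|\xi_k\|^2<\infty$.

If $w_{k+1}=(1-\alpha_k)w_k+\alpha_k\xi_k$, summation by parts gives

$$\|w_{m+1}\|\le\|w_n\|\prod_{k=n}^m(1-\alpha_k)+2\max_{n\le j\le m}\Big\|\sum_{k=n}^j\alpha_k\xi_k\Big\|.\tag{4}$$

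Hence $w_k\to0$ whenever $\{\xi_k\}$ is negligible (cf. Kushner and Clark 1978).

The first lemma limits how quickly the sampler can contract or lose sight of a point.

**Lemma 1** For all $k$, $\mu_k\in\mathbb X$, $0<\sigma_{k,i}\le C$, and

$$\sigma_{k+1,i}^2\ge(1-\alpha_k)\big[\sigma_{k,i}^2+\alpha_k\nu_k\big((x_i-\mu_{k,i})^2\big)\big],\tag{5}$$

$$d+Q_{k+1}(x)\le\frac{d+Q_k(x)}{1-\alpha_k}\quad\text{for all }x.\tag{6}$$

*Proof:* The new mean is a convex combination of points of $\mathbb X$, and

$$\sigma_{k+1,i}^2=(1-\alpha_k)\sigma_{k,i}^2+\alpha_k\mathrm{Var}_{\nu_k}(x_i)+\alpha_k(1-\alpha_k)(\nu_k(x_i)-\mu_{k,i})^2.$$

This gives (5) and $\sigma_{k+1,i}\le\max\{\sigma_{k,i},b_i-a_i\}$. Next, $1+(x_i-\mu_{k,i})^2/\sigma_{k,i}^2$ is the maximum of $\ell(x_i)^2/E_{f_k}[\ell(X_i)^2]$ over nonzero affine functions $\ell$. Step 3 multiplies each denominator by at least $1-\alpha_k$, which proves (6). □

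We next restrict the Boltzmann distribution to a large ellipsoid around the mean. Either it lies far from the mean in standard units, or it is concentrated at a peak.

**Lemma 2** Assume A1 and fix $\kappa_0>0$. For $R\ge\kappa_0/T$, let $\mathcal V=\{x\in\mathbb X:Q(x)\le R\}$ and $H_{\mathcal V}=\max_{\mathcal V}H$. Let $\pi$ be the density proportional to $e^{H/T}$ on $\mathcal V$. For small $T$, uniformly in $R$ and in the state,

$$\pi(x)\le CT^{-d}|\mathcal V|^{-1}e^{(H(x)-H_{\mathcal V})/T}.\tag{7}$$

If $\pi(Q)\le2T^{-1/4}$, then $\sigma_i\ge cT^{5/8}$ for all $i$, and there is a unique peak $y$ with

$$Q(y)\le CT^{-1/2},\qquad H_{\mathcal V}\le H(y)+T^{7/8}.\tag{8}$$

The ball $B$ of radius $T^{3/8}$ about $y$ lies in $\mathcal V$, and $\pi(B)\ge1-CT^{1/4}$.

*Proof:* Let $z$ maximize $H$ on the convex set $\mathcal V$. The subset $z+T(\mathcal V-z)$ has volume $T^d|\mathcal V|$, and $H\ge H_{\mathcal V}-CT$ on it. This proves (7).

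Now suppose $\pi(Q)\le2T^{-1/4}$. Then $D=\{x\in\mathcal V:Q(x)\le4T^{-1/4}\}$ has $\pi(D)\ge1/2$. Fix $i$ and let $h=\min\{T^{1/2},\sigma_iT^{-1/3}\}$. Move each point of $D$ by $h$ in coordinate $i$, upward if $\partial_iH\ge0$ there and downward otherwise. The new point is in $\mathbb X$ by A1. It is in $\mathcal V$ because $\sqrt Q\le2T^{-1/8}+T^{-1/3}$ there. The move lowers $H$ by at most $Ch^2\le CT$.

One of the two translated parts of $D$ therefore has $\pi$-measure at least $c$, and so

$$2T^{-1/4}\ge\pi(Q)\ge c\,\big(h/\sigma_i-2T^{-1/8}\big)_+^2.$$

Thus $h/\sigma_i\le CT^{-1/8}$. This forces $h=T^{1/2}$ and $\sigma_i\ge cT^{5/8}$.

We need one more consequence of A1. For small $r$, if $z\in\mathbb X$ is farther than $r$ from every peak, then some feasible point within distance $r$ of $z$ has value at least $H(z)+cr^2$. Near a critical point that is not a peak, move by $r$ along an eigenvector of its Hessian with positive eigenvalue, choosing the sign that makes the linear term nonnegative. Elsewhere $\|\nabla H(z)\|\ge cr$, and one may use $z+t\nabla H(z)$ with $t=\min\{t_0,r/\|\nabla H(z)\|\}$. This point is feasible for a small fixed $t_0$.

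Let $D'=\{x\in\mathcal V:Q(x)\le T^{-1/2},\ H(x)\ge H_{\mathcal V}-T^{7/8}\}$. Markov's inequality and (7) give $\pi(D')\ge1-CT^{1/4}$. Take $z\in D'$ and $r=T^{3/8}$. Since $\sigma_i\ge cT^{5/8}$, every feasible point within $2r$ of $z$ has $Q\le CT^{-1/2}$. Such a point belongs to $\mathcal V$, so its value is at most $H(z)+T^{7/8}$.

Because $cr^2>T^{7/8}$, the point $z$ must be within $r$ of a peak $y$. This peak satisfies (8), and its ball $B$ lies in $\mathcal V$. Distinct heights make $y$ unique, so $D'\subset B$. □

In Lemmas 3–5 we assume A1–A3 and $\underline\kappa>0$. Fix $\delta\in(0,1/4)$ and apply Lemma 2 at iteration $k$ with $R=2(1-\delta)\ln N_k$, obtaining $\mathcal V_k$ and $\pi_k$. For a deterministic sequence $\varepsilon_k\to0$, we call iteration $k$

- *expanding* if $\nu_k(Q_k)\ge T_k^{-1/4}$;
- *centered at $y$* if $\pi_k(Q_k)\le2T_k^{-1/4}$ and $y$ is the peak in (8);
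- *settled at $y$* if it is centered at $y$, $\nu_k(\|x-y\|^2)\le\varepsilon_k$, and $\mathrm{Var}_{\nu_k}(x_i)\ge(1-\varepsilon_k)T_k\Sigma_{ii}(y)$ for all $i$.

Being centered is determined before the samples are drawn.

**Lemma 3** The sequence $\varepsilon_k$ can be chosen so that, for large $k$, iteration $k$ is expanding or settled with $P_k$-probability at least $1-\varepsilon_k$.

*Proof:* With $Z=\int_{\mathcal V}e^{H/T}dx$, put

$$\hat\pi(\phi)=\frac1{NZ}\sum_jW_j\mathbf 1_{\mathcal V}(X_j)\phi(X_j).$$

Its mean is $\pi(\phi)$, and its variance is at most $N^{-1}\sup_{\mathcal V}\phi^2\,\sup_{\mathcal V}(\pi/\hat f)$. The set $\mathcal V$ contains a box with corner $\mu$ and sides $c\sigma_i$, and $\hat f\ge cN^{\delta-1}\prod_i\sigma_i^{-1}$ on $\mathcal V$. By (7), the variance is at most $CT^{-d}N^{-\delta}\sup_{\mathcal V}\phi^2$.

Apply this to $\phi=1$ and $\phi=Q$. If the iteration is centered at $y$, apply it also to $\mathbf 1_B$, $\mathbf 1_B(x_i-y_i)/\sqrt T$, and $\mathbf 1_B(x_i-y_i)^2/T$. Since $1/T\le C\ln N$, all these functions are bounded by $C\ln N$ on $\mathcal V$. By Chebyshev's inequality, with probability $1-o(1)$ all the errors are at most $N^{-\delta/4}$. In that event,

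$$\nu(\phi\mid\mathcal V)=\hat\pi(\phi)/\hat\pi(1)=\pi(\phi)+o(1)$$

for each of these functions.

Suppose this event occurs and the iteration is not expanding. Since $Q$ is larger outside $\mathcal V$ than inside, $\nu(Q\mid\mathcal V)\le\nu(Q)<T^{-1/4}$. The iteration is therefore centered at some $y$. Also $\nu(\mathcal V^c)\le T^{-1/4}/R=o(1)$, whence $\nu(B)=1-o(1)$ and $\nu(\|x-y\|^2)=o(1)$.

By Taylor expansion and dominated convergence, the first two moments of $(x-y)/\sqrt T$ under $\pi(\cdot\mid B)$ tend to those of $N(0,\Sigma(y))$. Consequently,

$$\mathrm{Var}_\nu(x_i)\ge\nu(B)\mathrm{Var}_{\nu(\cdot\mid B)}(x_i)=(1+o(1))T\Sigma_{ii}(y).\qquad\square$$

Expanding iterations inflate the product of the variances, so they must be rare. This forces the algorithm to choose a peak.

**Lemma 4** W.p.1 there is a peak $Y$ such that the mass per window of the iterations not settled at $Y$ tends to zero. In particular, $\eta_k\to\Gamma(Y)$.

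*Proof:* By Lemma 3 and martingale convergence, the mass per window of iterations that are neither expanding nor settled tends to zero w.p.1. Work on this event.

Let $\Psi_k=\sum_i\ln\sigma_{k,i}^2$, which is bounded above. By (5),

$$\Psi_{k+1}-\Psi_k\ge d\ln(1-\alpha_k)+\ln\big(1+\alpha_k\nu_k(Q_k)\big).$$

Let window $l$ start at $n_l$, and let $p_l$ be the mass of its expanding iterations. Let $\Lambda_l$ be the minimum of $\min\{T_k^{-1/4},1/\alpha_k\}$ over the window. Since $\ln(1+t)\ge\frac12\min\{t,1\}$,

$$\Psi_{n_{l+1}}-\Psi_{n_l}\ge\tfrac12\Lambda_lp_l-C.\tag{9}$$

By A2, the temperature changes by a factor $1+o(1)$ over a window, and $\ln(1/T_k)=o(\sum_{j<k}\alpha_j)$. Also $\alpha_k\sum_{j<k}\alpha_j\le\sum_j\alpha_j^2$. It follows that $\Lambda_l/\ln(1/T_{n_l})\to\infty$.

As $\Psi$ is bounded above, (9) shows that $p_l\le1/4$ infinitely often. In any late window of this kind, the settled iterations have mass at least $1/2$. Then (5) gives $\sigma_{n_{l+1},i}^2\ge cT_{n_{l+1}}$ for all $i$. Applying (9) to the next window yields

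$$p_{l+1}\le C\ln(1/T_{n_{l+1}})/\Lambda_{l+1},$$

which is again below $1/4$. By induction, $p_l\to0$.

Now let $k<k'$ be late successive settled iterations, at peaks $y$ and $y'$. They lie in the same window or in adjacent ones. By (6) and (8), $Q_{k'}(y)\le CT_k^{-1/2}=o(\ln N_{k'})$. So $y\in\mathcal V_{k'}$ and $H(y)\le H(y')+T_{k'}^{7/8}$. There are finitely many peaks, with distinct heights. The heights along the settled iterations are therefore eventually nondecreasing, and the peak is eventually a constant $Y$.

Finally, $\nu_k(\Gamma)-\Gamma(Y)$ is bounded and tends to zero along the settled iterations. It is thus negligible, and (4) applies. □

The limit $Y$ does not depend on $\delta$. We now bound the variances that the algorithm retains there.

**Lemma 5** W.p.1, $\liminf_k\sigma_{k,i}^2/T_k\ge v_i(Y)$ for all $i$.

*Proof:* Fix $i$ and $\epsilon\in(0,1/4)$. Consider a late iteration centered at $y$, and let $S_m=\{x\in\mathbb X:H(x)>H(y)+m\epsilon\}$ for $m=1,2$.

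If $x\in\mathbb X$ and $Q(x)\le2(1+\delta)\ln N$, then $\mu+(1-\delta)(x-\mu)\in\mathcal V$. By (8), $H(x)\le H(y)+T^{7/8}+C\delta$, with $C$ depending only on $H$ and $\mathbb X$. Choosing $\delta$ small, we conclude that $Q>2(1+\delta)\ln N$ on $S_1$. Hence

$$N\hat f\le CN\rho+CT^{-5d/8}N^{-\delta}\le C(N\rho+T^2)=o(1)\quad\text{on }S_1.\tag{10}$$

Let $J$ be the event that exactly one sample $X^\circ$ lies in $S_1$, that $X^\circ\in S_2$, and that $\nu(\{X^\circ\})\ge1-\epsilon$. Put $\psi_k=T^{-1}(X_i^\circ-\mu_i)^2\mathbf 1_J$. Set $\psi_k=0$ at iterations that are not centered.

Given $X_1=x\in S_2$, the other samples avoid $S_1$ with probability $1-o(1)$, by (10). The total weight of those outside $S_1$ has mean at most $N|\mathbb X|e^{(H(y)+\epsilon)/T}$, whereas $W_1\ge Ne^{(H(y)+2\epsilon)/T}$. By Markov's inequality, $J$ then occurs with probability $1-o(1)$. Using $\hat f\ge\rho f_0$, A3, and (10), we get

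$$E_k\psi_k\ge\gamma\int_{S_2}(x_i-\mu_i)^2f_0\,dx-o(1),\qquad E_k\psi_k^2\le C(1+N\rho/T^2).$$

In particular, $\psi_k-E_k\psi_k$ is negligible w.p.1.

Now take $y=Y$, and put $\chi_k=\psi_k+\Sigma_{ii}(Y)\mathbf 1\{k\text{ is settled at }Y\}$. A late settled iteration is incompatible with $J$, so $\nu_k((x_i-\mu_{k,i})^2)\ge(1-\epsilon)T_k\chi_k$. By Lemma 4, $\chi_k$ is bounded below by a negligible sequence plus the constant

$$v^\epsilon=\Sigma_{ii}(Y)+\gamma\int_{S_2}(x_i-Y_i)^2f_0\,dx.$$

By (5) and A2, the ratio $t_k=\sigma_{k,i}^2/T_k$ eventually satisfies

$$t_{k+1}\ge\big(1-(1+\epsilon)\alpha_k\big)t_k+(1-2\epsilon)\alpha_k\chi_k.$$

Comparing with the linear recursion and using (4) with gains $(1+\epsilon)\alpha_k$, we find $\liminf t_k\ge v^\epsilon(1-2\epsilon)/(1+\epsilon)$. Let $\epsilon\to0$ along a sequence. □

For the converse we study the algorithm near a fixed peak $y$ in the coordinates $u=(x-y)/\sqrt{T_k}$. Let $z_k$ and $\zeta_k$ be the means of $\Gamma(u)$ under $f_k$ and $\nu_k$, respectively. Put $z^*=(0,v(y))$.

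**Lemma 6** Assume A1–A3, $N_k\to\infty$, and $I(y)>\overline\kappa$. There is $r>0$ such that, whenever $\|z_k-z^*\|\le r$,

$$E_k\zeta_k=z^*+o(1),\qquad E_k\|\zeta_k\|^2\le C(1+N_k\rho_k/T_k^2).$$

*Proof:* Choose $\kappa'\in(\overline\kappa,I(y))$. Let $q(x)=\sum_i(x_i-y_i)^2/(2v_i(y))$ and $\mathcal E=\{q\le\kappa'\}$. Any point of $\mathcal E\cap\mathbb X$ with value $H(y)$ is a peak and hence equals $y$. Nondegeneracy and compactness give

$$H(x)\le H(y)-c\|x-y\|^2\quad\text{on }\mathcal E\cap\mathbb X.\tag{11}$$

Pick $\theta<1$ with $\theta\kappa'>\overline\kappa$. For small $r$ we have $f_k\le CT^{-d/2}e^{-\theta q/T}$. Both $N\sup_{\mathcal E^c}f_k$ and $N\int_{\mathcal E^c}f_k$ are then $O(e^{-c/T})$. So the event $G$ that all samples lie in $\mathcal E$ satisfies

$$P_k(G^c)\le N\rho+O(e^{-c/T})=O(T).\tag{12}$$

Limits below are taken along an arbitrary sequence of states with $\|z_k-z^*\|\le r$, which gives the required uniformity.

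*Contribution of $G$.* For a polynomial $\phi$, define

$$A(\phi)=N^{-1}T^{-d/2}e^{-H(y)/T}\sum_jW_j\mathbf 1_{\mathcal E}(X_j)\phi(u_j).$$

By (11) and dominated convergence, its mean tends to $\int\phi(u)e^{-u^T\Sigma(y)^{-1}u/2}du$. Write $A(\phi)$ as an average of $N$ terms. Those with $\|u_j\|\le M$ are bounded by a constant depending on $M$. By (11), the others contribute an amount whose $L^1$ norm tends uniformly to zero as $M\to\infty$. Since $N\to\infty$, $A(\phi)$ converges in probability to the same integral. Hence $\zeta_k\to(0,\operatorname{diag}\Sigma(y))$ in probability.

Let $F$ be the event that at least $c_0N$ samples have $\|u_j\|\le1$. For a small fixed $c_0$, Hoeffding's inequality gives $P_k(F^c\mid X_1)\le Ce^{-cN}$. On $G\cap F$ we have $A(1)\ge c$, so $\|\zeta_k\|^2\le CA(1+\|u\|^4)$, which has bounded mean. Uniform integrability yields

$$E_k[\zeta_k\mathbf 1_{G\cap F}]\to(0,\operatorname{diag}\Sigma(y)).$$

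On $G\cap F^c$, use $\|\zeta_k\|^p\le C(1+\sum_j\|u_j\|^{2p})$ to obtain

$$E_k\big[\|\zeta_k\|^p\mathbf 1_{G\cap F^c}\big]\le CNe^{-cN}(1+\rho/T^p),\qquad p=1,2.$$

For $p=1$ this tends to zero, and for $p=2$ it is within the asserted bound.

*Contribution of $G^c$.* We always have $\|\zeta_k\|\le C/T$, so (12) completes the second moment bound. The coordinates $\nu_k(u_i)$ are $O(T^{-1/2})$, so $G^c$ contributes $o(1)$ to their means. If $\gamma=0$, then $P_k(G^c)=o(T)$, and the proof is finished.

Let $\gamma>0$. Two or more samples leave $\mathcal E$ with probability $O(T^2)$, which may be ignored. A single sample leaves to $x\in\mathcal E^c$ with density $(\gamma+o(1))Tf_0(x)$, up to a remainder of total mass $O(e^{-c/T})$. For feasible $x$ its weight is of order $NT^{-1}e^{H(x)/T}$. By the convergence of $A$, the other samples have total weight of order $NT^{d/2}e^{H(y)/T}$ in probability, concentrated at $y$.

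Therefore $\nu_k((x_i-y_i)^2)$ tends in probability to $(x_i-y_i)^2$ if $H(x)>H(y)$. It tends to zero if $H(x)<H(y)$ or if $x$ is infeasible. The level set $\{H=H(y)\}$ is null by A1. Dominated convergence shows that $G^c$ contributes the second term of (2), up to $o(1)$, to $E_k\nu_k(u_i^2)$. □

We can now identify the possible limits of the algorithm.

**Theorem 1** Assume A1–A3.

(a) If $\underline\kappa>0$, then w.p.1 $\eta_k\to\Gamma(Y)$ for a random peak $Y$ with $I(Y)\ge\underline\kappa$.

(b) If $N_k\to\infty$, then $P(\eta_k\to\Gamma(y))>0$ for every peak $y$ with $I(y)>\overline\kappa$, from every initialization allowed in Step 0.

In particular, $\eta_k\to\Gamma(x^*)$ w.p.1 if $\underline\kappa>\kappa^*$. This conclusion fails if $N_k\to\infty$ and $\overline\kappa<\kappa^*$.

*Proof:* (a) Lemma 4 provides $Y$. Suppose $I(Y)<\underline\kappa$. Then, for some small rational $\delta$, there is $x\in\mathbb X$ with

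$$H(x)>H(Y),\qquad\sum_i\frac{(x_i-Y_i)^2}{2v_i(Y)}<(1-\delta)\underline\kappa.$$

Since $\mu_k\to Y$, Lemma 5 puts $x$ in $\mathcal V_k$ for all large $k$. This contradicts (8) at the iterations settled at $Y$.

(b) Step 3 reads

$$z_{k+1}=L_k\big[(1-\alpha_k)z_k+\alpha_k\zeta_k\big],\tag{13}$$

where $L_k$ is diagonal with entries $(T_k/T_{k+1})^{1/2}$ and $T_k/T_{k+1}$, all equal to $1+o(\alpha_k)$. By Lemma 6, as long as $\|z_k-z^*\|\le r$,

$$z_{k+1}-z^*=(1-\alpha_k)(z_k-z^*)+\alpha_k(\Delta_k+\xi_k).$$

Here $\|\Delta_k\|$ is bounded by a deterministic null sequence, and $\xi_k=L_k(\zeta_k-E_k\zeta_k)$.

Suppose $\|z_n-z^*\|\le r/2$, with $n$ so large that the bound on $\|\Delta_k\|$ is at most $r/8$ for $k\ge n$. Stop the martingale $\sum_{k\ge n}\alpha_k\xi_k$ at the first exit from the ball of radius $r$. By A2, A3, Lemma 6, and Doob's inequality, its norm stays below $r/8$ with conditional probability at least $1/2$, provided $n$ is large. On that event, (4) bounds $\|z_k-z^*\|$ by $r/2+r/8+r/4<r$ up to and including the exit time. No exit occurs, and since $T_k\to0$ we get $\eta_k\to\Gamma(y)$.

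It remains to reach $\|z_n-z^*\|\le r/2$ with positive probability for arbitrarily large $n$. Let $x^{(k)}$ have coordinates $y_i+(-1)^k\sqrt{T_kv_i(y)}$. Replace it by $y$ for the finitely many $k$ at which it is not interior to $\mathbb X$. If every $\nu_k$ were the point mass at $x^{(k)}$, then eventually $\zeta_k-z^*=(-1)^k(\sqrt{v(y)},0)$. This sequence is negligible because the gains are nonincreasing. Recursion (13) would then be bounded and, by (4), would converge to $z^*$.

For any fixed $n$, there is positive probability that, at every iteration $k<n$, all samples fall in a prescribed small neighborhood of $x^{(k)}$. Whatever their weights, $z_n$ is then as close as we wish to its value in this deterministic recursion. □

Convergence of $\eta_k$ to $\Gamma(y)$ means that the sampling distribution collapses to the point $y$. In case (b), the estimator fails because it almost never sees higher ground. The last result shows that once this defect is removed, the remaining ratio bias imposes no growth rate at all.

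**Theorem 2** Let $H$ be bounded and measurable. Suppose that $|\{x\in\mathbb X:H(x)\ge h\}|>0$ for every $h<H(x^*)$, and that $\sup\{H(x):x\in\mathbb X,\ \|x-x^*\|\ge r\}<H(x^*)$ for every $r>0$. If A2(a) holds, $T_k\to0$, and $N_k\rho_k\to\infty$, then $\eta_k\to\Gamma(x^*)$ w.p.1.

*Proof:* Fix a small $r>0$, let $h_0$ be the supremum in the statement, and choose $h\in(h_0,H(x^*))$. Put $D=\{x\in\mathbb X:H(x)\ge h\}$. For $S\subset\mathbb X$, let $U(S)=N^{-1}\sum_j\mathbf 1_S(X_j)/\hat f(X_j)$. It has mean $|S|$ and variance at most $C/(N\rho)$, since $\hat f\ge c\rho$ on $\mathbb X$.

When $U(D)\ge|D|/2$, we have $\nu_k(\|x-x^*\|\ge r)\le2e^{-(h-h_0)/T}U(\mathbb X)/|D|$. Hence

$$E_k\,\nu_k(\|x-x^*\|\ge r)\le\frac{C}{N\rho}+Ce^{-(h-h_0)/T}\to0.$$

Since $r$ is arbitrary, $E_k\nu_k(\Gamma)\to\Gamma(x^*)$. The martingale differences $\nu_k(\Gamma)-E_k\nu_k(\Gamma)$ are bounded, so (4) completes the proof. □

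## 4 EXAMPLES

The following conclusions are consequences of Theorem 1, and no simulation is involved. We take $\rho_k=0$ and $\alpha_k=(k+2)^{-a}$ with $1/2<a\le1$. All objectives satisfy A1.

**1. Standard schedules.** Let $T_k=\tau/\ln(k+2)$ and $N_k\sim k^\beta$ with $\beta>0$. Global convergence is almost sure for $\beta>\kappa^*/\tau$ and fails with positive probability for $\beta<\kappa^*/\tau$. Every nonglobal peak has positive isolation, so a diverging subpolynomial sample size fails on every multimodal objective. If instead $T_k=(k+1)^{-t}$ with $t>0$ and $a<1$, then $N_k\sim k^\beta$ makes every peak a possible limit, however large $\beta$ is.

**2. Two peaks.** On $[-1,4]$, let

$$H(x)=-\tfrac14x^4+\tfrac43x^3-\tfrac32x^2.$$

The peaks are $0$ and $x^*=3$, and $\Sigma(0)=1/3$. Ground higher than $H(0)$ begins at $(8-\sqrt{10})/3$. Thus

$$\kappa^*=(8-\sqrt{10})^2/6\approx3.90.$$

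With the exponent $\beta=0.502$ used by Zhang and Hu (2017), logarithmic cooling succeeds w.p.1 for $\tau\ge7.8$ and can fail for $\tau\le7.7$. The valley at $x=1$ has depth $5/12$, which is the quantity a criterion of Hajek's type would use. Subtract from $H$ any positive multiple of a smooth unimodal bump with mode 1 and support $[1/2,3/2]$. The valley can be made arbitrarily deep in this way, and $\kappa^*$ does not change.

**3. Separable objectives.** If $H(x)=\sum_ih_i(x_i)$, then

$$\kappa^*(H)=\max_i\kappa^*(h_i).$$

Indeed, every nonglobal peak has a nonoptimal coordinate, and improving that coordinate alone gives the upper bound. For the lower bound, take a peak with exactly one nonoptimal coordinate, and note that any higher point must improve that coordinate. The critical exponent therefore does not accumulate with the dimension, although the range of $H$ and the number of peaks do.

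## 5 CONCLUSIONS

Under A1–A3, the sample size that MARS needs is $e^{\kappa^*/T_k}$ on the logarithmic scale. The constant is determined by the curvature at each false peak, the location of higher ground, and the amount of exploration. It does not depend on the gains. When the expected number of exploratory samples diverges, no rate of growth is required.

We have not decided the boundary case $T_k\ln N_k\to\kappa^*$, bounded sample sizes, or exploration rates between those of A3 and Theorem 2. Faster cooling than A2 allows, peaks of equal height, and peaks on the boundary also lie outside Theorem 1.
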